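\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\mO}{\mathrm{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\err}{err}

\title{\textbf{Joint Community Detection and Orthogonal Group Synchronization on Arbitrary Graphs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

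\begin{document}
\maketitle

\begin{abstract}
Joint community detection and orthogonal group synchronization asks for a partition of a graph into $K$ clusters and an element of $\mO(d)$ at every node, such that few edges are cut and the measurements inside each cluster are nearly satisfied. The problem has mainly been studied under random models. We give guarantees that hold for every input. Let $\nu_K$ be the optimal cost, $\bar\lambda$ the mean of the $Kd$ smallest eigenvalues of the connection Laplacian, and $\gamma_{K+1}$ the $(K+1)$-st eigenvalue of the graph Laplacian. We prove the Cheeger inequality $\bar\lambda\le\nu_K\le C\bar\lambda/\gamma_{K+1}$, where $C$ depends on neither $K$, $d$ nor the cluster sizes. A deterministic pivoting algorithm attains this bound and approximately recovers every solution of low cost. Without a spectral gap, $\bar\lambda$ does not control $\nu_K$. We show that constraining the diagonal blocks of the spectral relaxation repairs this: the resulting value $\sigma_K$ satisfies $\sigma_K\le\nu_K\le C\sqrt{\sigma_K\log(2K)}$ on every graph, with a polynomial-time rounding. Both inequalities concern exactly $K$ clusters and full orthogonal matrices, and both are tight up to the constant.
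\end{abstract}

\section{Introduction}

Many data sets consist of several classes of objects, each object being observed in an unknown orientation. Two objects of the same class can be aligned, whereas an alignment between different classes means nothing. Class averaging in cryo-electron microscopy and the matching of heterogeneous shape collections~\cite{smac} are examples. One would like to find the classes and the orientations together.

Fan, Khoo and Zhao~\cite{fkz} wrote this task as one optimization program over partitions and orthogonal matrices. They relaxed it to the computation of $Kd$ eigenvectors, and rounded the eigenvectors by a blockwise column-pivoted QR factorization (CPQR). They proved exact recovery of two equal clusters in a stochastic block model whose measurements across clusters are uniformly random. The proof needs every block of the eigenvectors to be accurate, and obtains this from the independence of the noise.

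In applications the graph is built from the data, the alignment errors are dependent, and there are many clusters of unequal size. This leads to three questions. Do $Kd$ small eigenvalues imply that $K$ synchronizable clusters exist? Can the clusters be read from the eigenvectors? When the spectral relaxation fails, what should replace it? In this work we answer these questions for arbitrary graphs and measurements, and for all $K$ and $d$.

\subsection{Related work and our contributions}

Under random models, the joint problem has been treated by semidefinite programming~\cite{fkzsdp}, by the spectral method~\cite{fkz} and by a generalized power method~\cite{ccs}. Its information-theoretic limit for finite groups is determined in~\cite{fz}.

Worst-case results exist for each half of the problem. For synchronization alone ($K=1$), Bandeira, Singer and Spielman~\cite[Theorem 2.6]{bss} proved $\bar\lambda\le\nu_1\le1026\,d^4\bar\lambda/\gamma_2$. For clustering alone, Lee, Oveis Gharan and Trevisan~\cite{lot} found $K$ disjoint sets of conductance $O(K^2\sqrt{\gamma_K})$, and also of conductance $O(\sqrt{\gamma_{2K}\log K})$; see also~\cite{lrtv}. Li~\cite{li} recently obtained $O(\sqrt{\gamma_K\log(K+1)})$. Stronger conclusions under a spectral gap appear in~\cite{kwok,psz}. Multi-way inequalities with a group are known for $\mO(1)$~\cite{al} and $\mathrm U(1)$~\cite{llpp}, with an $\ell_1$ notion of frustration and factors polynomial in $K$. For $\mO(d)$, Liu, M\"unch and Peyerimhoff~\cite{lmp} defined multi-way Cheeger constants and proved bounds in the opposite (Buser) direction under a curvature condition. We know of no earlier Cheeger inequality that produces $K\ge2$ clusters with $\mO(d)$-valued labels for general $d$.

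The case $d\ge2$ has an obstruction of its own. The $Kd$ small eigenvalues may come from $2K$ clusters, each of which can be synchronized in only half of the directions. A proof must exclude this, and must do so without a loss in $d$ or $K$.

Our contributions are as follows. (1) We prove $\bar\lambda\le\nu_K\le C\bar\lambda/\gamma_{K+1}$ with an absolute constant. (2) We give a deterministic pivoting rule that attains this bound and approximately recovers every solution of low cost. (3) We give a relaxation that needs no spectral gap, and round it to cost $O(\sqrt{\nu_K\log(2K)})$ in every dimension. (4) We show that the factor $1/\gamma_{K+1}$, the square root and the logarithm are all necessary in these inequalities.

Several tools are borrowed. Reading clusters and transforms from pivot blocks comes from~\cite{dmy,fkz}. Radial cutoffs come from~\cite{lot}, partitioning by Gaussian maxima from~\cite{lrtv}, and approximation by step functions under a gap from~\cite{kwok}. Gaussian projection followed by a polar factor is the rounding of~\cite{bks}, which extends~\cite{gw}.

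\subsection{Organization}
Section~\ref{sec:prelim} collects definitions and Section~\ref{sec:setup} states the problem. Section~\ref{sec:alg} describes the algorithms, and Section~\ref{sec:analysis} gives the guarantees with a sketch of their proofs. Section~\ref{sec:examples} shows tightness and Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendices.

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$. For matrices, $\langle X,Y\rangle=\tr(X^\top Y)$ and $\|X\|$ is the \emph{Frobenius} norm. The operator and nuclear norms are $\|X\|_{\rm op}$ and $\|X\|_*$. The $i$-th block row of $\Phi\in\R^{nd\times\ell}$ is $\Phi_i\in\R^{d\times\ell}$. The indicator of a set $S$ is $\one_S$, and $t_+=\max(t,0)$. We write $f\lesssim g$ if $f\le Cg$ for an absolute constant $C$. No constant in this paper depends on $n$, $K$, $d$ or the graph.

\section{Preliminaries}\label{sec:prelim}

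\begin{definition}[Polar factor and modulus]
If $B\in\R^{d\times d}$ has singular value decomposition $U\Sigma W^\top$, its \emph{polar factor} is $\cP(B)=UW^\top$, with any choice when $B$ is singular. The \emph{modulus} of a matrix $B$ of any shape is $|B|=(B^\top B)^{1/2}$.
\end{definition}
We have $\langle\cP(B),B\rangle=\|B\|_*$. For $O\in\mO(d)$ we have $|OB|=|B|$, and $\cP(OB)=O\cP(B)$ if $B$ is invertible.

\begin{definition}[Connection graph]
A \emph{connection graph} on $[n]$ consists of weights $w_{ij}=w_{ji}\ge0$ and matrices $O_{ij}=O_{ji}^\top\in\mO(d)$. Loops are allowed, with $O_{ii}=I_d$. The degrees $\pi_i=\sum_jw_{ij}$ are assumed positive. We put $\vol(S)=\sum_{i\in S}\pi_i$ and $\cut(S)=\sum_{i\in S,\,j\notin S}w_{ij}$.
\end{definition}

\begin{definition}[Laplacians]
The \emph{connection Laplacian} $\cL\in\R^{nd\times nd}$ is the identity minus the matrix with blocks $w_{ij}O_{ij}/\sqrt{\pi_i\pi_j}$. Its eigenvalues are $0\le\lambda_1\le\dots\le\lambda_{nd}\le2$. The \emph{graph Laplacian} is the identity minus the matrix with entries $w_{ij}/\sqrt{\pi_i\pi_j}$. Its eigenvalues are $0=\gamma_1\le\dots\le\gamma_n\le2$.
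\end{definition}
For $\Phi\in\R^{nd\times\ell}$ and $F_i=\Phi_i/\sqrt{\pi_i}$,
\begin{equation}\label{eq:energy}
\tr(\Phi^\top\cL\Phi)=\sum_{i<j}w_{ij}\|F_i-O_{ij}F_j\|^2 .
\end{equation}
For functions on $[n]$ we use the inner product $\langle f,g\rangle_\pi=\sum_i\pi_if(i)g(i)$ of $\ell^2(\pi)$ and the energy $\cE(f)=\sum_{i<j}w_{ij}(f(i)-f(j))^2$. The energy of a matrix-valued function is the sum of the energies of its entries.

\section{Problem setup}\label{sec:setup}

Fix $1\le K<n$. A \emph{solution} is a partition of $[n]$ into nonempty clusters $C_1,\dots,C_K$, together with $\Theta_1,\dots,\Theta_n\in\mO(d)$. We identify it with the matrix $V=[V^{(C_1)},\dots,V^{(C_K)}]\in\R^{nd\times Kd}$, where
\begin{equation}\label{eq:V}
V^{(C)}_i=\sqrt{\pi_i/\vol(C)}\;\Theta_i\quad(i\in C),\qquad V^{(C)}_i=0\quad(i\notin C).
\end{equation}
Then $V^\top V=I_{Kd}$. The cost of the solution is
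\begin{equation}\label{eq:cost}
\cost(V)=\frac{\tr(V^\top\cL V)}{Kd}
=\frac1K\sum_{k=1}^K\frac{\cut(C_k)+\frac1d\sum_{i<j\in C_k}w_{ij}\|\Theta_i-O_{ij}\Theta_j\|^2}{\vol(C_k)},
\end{equation}
and $\nu_K$ is the minimum cost. Minimizing the cost is the same as maximizing
\[
\sum_{k=1}^K\frac1{\vol(C_k)}\sum_{i,j\in C_k}\langle w_{ij}O_{ij},\Theta_i\Theta_j^\top\rangle .
\]
This is the program of~\cite{fkz} with volumes in place of cardinalities, and the two agree on regular graphs. For $K=1$, $\nu_1$ is the frustration constant of~\cite{bss}. If all $O_{ij}=I_d$, then $K\nu_K$ is the minimum $K$-way normalized cut.

Keeping only the constraint $V^\top V=I_{Kd}$ gives the spectral relaxation, whose value is
\[
\bar\lambda=\frac{\lambda_1+\dots+\lambda_{Kd}}{Kd}\le\nu_K .
\]
We compare two matrices with $Kd$ orthonormal columns by
\[
\err(\Phi,\Psi)=\frac{\|\Phi\Phi^\top-\Psi\Psi^\top\|^2}{2Kd}=\frac{\|(I-\Phi\Phi^\top)\Psi\|^2}{Kd}\in[0,1].
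\]
Its square root obeys the triangle inequality. Two solutions have error zero exactly when they have the same clusters and their transforms agree up to one orthogonal matrix per cluster.

\section{Algorithm}\label{sec:alg}

The spectral method computes eigenvectors $\Phi\in\R^{nd\times Kd}$ for the $Kd$ smallest eigenvalues of $\cL$ and passes them to Algorithm~\ref{alg:pivot}. The rounding uses only $\Phi$ and the degrees. We have not optimized its constants.

\begin{algorithm}[ht]
\caption{Blockwise pivoted rounding}\label{alg:pivot}
\textbf{Input:} $\Phi\in\R^{nd\times Kd}$ with $\Phi^\top\Phi=I$, and positive weights $\pi_1,\dots,\pi_n$.
\begin{enumerate}[leftmargin=18pt,itemsep=2pt]
\item (Scores) Put $\mu_i=\|\Phi_i\|^2/d$ and $X_i=|\Phi_i|/\|\Phi_i\|$, with $X_i=0$ if $\Phi_i=0$. Put
\[
s_{ij}=\langle X_i,X_j\rangle,\qquad \delta_i=\Big(1-\sum_j\mu_js_{ij}^2\Big)+\sum_j\mu_js_{ij}(1-s_{ij}).
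\]
\item (Pivots) The candidates are the nodes with $\delta_i\le2^{-10}$. While a candidate remains and there are fewer than $K$ pivots, make the candidate $p$ of least score a pivot, and delete all candidates $j$ with $s_{pj}>1/2$.
\item (Clusters) For each pivot $p$ put
\[
\chi_p(j)=\min\{1,(2-16\|X_j-X_p\|)_+\},\qquad f_p(j)=\chi_p(j)\sqrt{\mu_j/\pi_j}.
\]
Find $t_p>0$ with $\langle\min(f_p,t_p),f_p\rangle_\pi=\frac12\|f_p\|_\pi^2$, and let $S_p=\{j:f_p(j)>t_p\}$.
\item (Transforms) For each pivot compute a thin QR factorization $\Phi_p^\top=Q_pR_p$, where $Q_p\in\R^{Kd\times d}$. Put $\Theta_j=\cP(\Phi_jQ_p)$ for $j\in S_p$.
\item (Completion) Give the remaining nodes $\Theta_j=I_d$ and add them to the set $S_p$ of largest volume. If there is no pivot, they form one cluster. While there are fewer than $K$ clusters, split one node off a cluster with at least two nodes.
\end{enumerate}
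\textbf{Output:} the resulting solution $\hat V$.
\end{algorithm}

\subsection{Algorithm motivation}
Suppose that $\Phi=VO$ for a solution $V$ and some $O\in\mO(Kd)$. The modulus removes the unknown $\Theta_i$, so $X_i$ depends only on the cluster of $i$. Each cluster has $\mu$-mass one, and $s_{ij}$ equals $1$ within a cluster and $0$ across clusters. Hence every score vanishes.

In general, $\delta_i$ measures how far the data are from this picture as seen from node $i$. The CPQR of~\cite{fkz} pivots on the block of largest residual norm, which on an arbitrary input may be an outlier. A small score certifies that a mass of nearly one lies close to the pivot.

\subsection{Graphs without a spectral gap}
The value $\bar\lambda$ is the minimum of $\tr(\cL M)/(Kd)$ over $0\preceq M\preceq I$ with $\tr M=Kd$. For a solution, $M=VV^\top$ also has scalar diagonal blocks, since every node uses all $d$ directions equally. We add this constraint:
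\begin{equation}\label{eq:sdp}
\sigma_K=\min\Big\{\frac{\tr(\cL M)}{Kd}\;:\;0\preceq M\preceq I,\ \ \tr M=Kd,\ \ M_{ii}=\mu_iI_d,\ \ \mu_i\ge\frac{\pi_i}{\vol([n])}\Big\}.
\end{equation}
The variables are $M$ and the scalars $\mu_i$. Clearly $\bar\lambda\le\sigma_K\le\nu_K$. Algorithm~\ref{alg:sdp} rounds this relaxation.

\begin{algorithm}[ht]
\caption{Rounding without a spectral gap}\label{alg:sdp}
\textbf{Input:} a connection graph and a feasible point $M$ of \eqref{eq:sdp}.
\begin{enumerate}[leftmargin=18pt,itemsep=2pt]
\item (Embedding) Write the $i$-th block row of $M^{1/2}$ as $\sqrt{\mu_i}\,U_i$, so that $U_iU_i^\top=I_d$. Put
\[
X_i=U_i^\top U_i/\sqrt d,\qquad a_i=\sqrt{\mu_i/\pi_i},\qquad r_{ij}=\|U_i-O_{ij}U_j\|/\sqrt d .
\]
\item (Localization) Construct the disjointly supported functions $\chi_1,\dots,\chi_K$ of Lemma~\ref{lem:local}.
\item (Clusters) Among the nonempty sets $\{i:\chi_k(i)a_i>t\}$ with $t\ge0$, let $S_k$ minimize
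\[
\phi(S)=\frac{\cut(S)+\sum_{i<j\in S}w_{ij}r_{ij}}{\vol(S)} .
\]
Add the remaining nodes to the set $S_k$ of largest volume.
\item (Transforms) Draw one standard Gaussian $Z\in\R^{nd\times d}$ and put $\Theta_i=\cP(U_iZ)$ for all $i$.
\end{enumerate}
\textbf{Output:} the resulting solution $\hat V$.
\end{algorithm}

\subsection{Complexity}
All scores in Algorithm~\ref{alg:pivot} can be computed from $\sum_j\mu_jX_j$ and $\sum_j\mu_jX_j\otimes X_j$, and the thresholds $t_p$ are found by sorting. The algorithm therefore takes $O(nK^4d^4+n\log n)$ arithmetic operations once $\Phi$ is known. Algorithm~\ref{alg:sdp} runs in expected polynomial time after a semidefinite program has been solved. Its exponent in $K$ is large, and we regard it as a theoretical algorithm.

\section{Analysis}\label{sec:analysis}

\subsection{Main theorems}
The first result says that every $Kd$-dimensional subspace of low energy is close to a solution. It does not assume that a good solution exists.

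\begin{theorem}[Rounding error bound]\label{thm:round}
Let $\Phi\in\R^{nd\times Kd}$ have orthonormal columns, and let $\hat V$ be the output of Algorithm~\ref{alg:pivot} on $(\Phi,\pi)$. For every connection graph with degrees $\pi$ and $\gamma_{K+1}>0$,
\[
\err(\hat V,\Phi)\lesssim\frac1{\gamma_{K+1}}\cdot\frac{\tr(\Phi^\top\cL\Phi)}{Kd}.
\]
\end{theorem}

\begin{theorem}[Performance guarantee of the spectral method]\label{thm:spectral}
Consider any connection graph with $\gamma_{K+1}>0$. Let $\hat V$ be the output of Algorithm~\ref{alg:pivot} on the bottom $Kd$ eigenvectors of $\cL$. Then
\begin{equation}\label{eq:cheeger1}
\bar\lambda\le\nu_K\le\cost(\hat V)\lesssim\frac{\bar\lambda}{\gamma_{K+1}} .
\end{equation}
Moreover, every solution $V$ satisfies
\begin{equation}\label{eq:recovery}
\err(\hat V,V)\lesssim\frac{\cost(V)}{\gamma_{K+1}} .
\end{equation}
\end{theorem}

Thus the spectral method is an $O(1/\gamma_{K+1})$-approximation algorithm for the joint problem. If the ground truth has cost $\varepsilon$, it is recovered with error $O(\varepsilon/\gamma_{K+1})$, however the noise was chosen.

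\begin{theorem}[Performance guarantee without a gap]\label{thm:sdp}
For every connection graph,
\begin{equation}\label{eq:cheeger2}
\sigma_K\le\nu_K\lesssim\sqrt{\sigma_K\log(2K)} .
\end{equation}
More precisely, from any feasible point of \eqref{eq:sdp} with value $\sigma$, Algorithm~\ref{alg:sdp} returns a solution with $\E\cost(\hat V)\lesssim\sqrt{\sigma\log(2K)}$.
\end{theorem}

These two theorems are informative when a solution of small cost exists. The model of~\cite{fkz} also includes inputs on which the graph alone shows no clusters, and there the ground truth has large cost. Theorem~\ref{thm:round} applies to these too, because the graph in its statement need not be the observed one.

\begin{corollary}\label{cor:planted}
For every input $(\Phi,\pi)$, Algorithm~\ref{alg:pivot} satisfies $\err(\hat V,\Phi)\lesssim\min_V\err(V,\Phi)$, where $V$ ranges over all solutions.

In particular, take $\pi\equiv1$, and let $\Psi$ be a solution with transforms $O_i$ and smallest cluster size $m$. Let $A^{\rm clean}$ have blocks $O_iO_j^\top$ within clusters and $0$ across clusters. If $\Phi$ consists of the top $Kd$ eigenvectors of any symmetric matrix $A$, then for all $\alpha>0$,
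\[
\err(\hat V,\Psi)\lesssim\frac{\|A-\alpha A^{\rm clean}\|_{\rm op}^2}{(\alpha m)^2}.
\]
\end{corollary}

\begin{remark}
Minimizing $\err(V,\Phi)$ over solutions is weighted $K$-means for the points $\Phi_i/\sqrt{\pi_i}$ modulo $\mO(d)$. A constant-factor algorithm for metric $K$-means, such as~\cite{gt}, therefore also has the property in Corollary~\ref{cor:planted}. The main content of Theorem~\ref{thm:round} is that the optimum of this $K$-means problem is small. Given that, any such algorithm inherits Theorem~\ref{thm:spectral}.
\end{remark}

\subsection{The sketch of proof}

\paragraph{$\bullet$ Step 1: The similarities are nearly $0$ or $1$.}
Each $X_i$ has rank at most $d$, and this forces $\sum_{i,j}\mu_i\mu_js_{ij}\le K$. The modulus of $\Phi$ is a smooth function on the underlying graph, which has only $K$ eigenvalues below $\gamma_{K+1}$. This forces $\sum_{i,j}\mu_i\mu_js_{ij}^2$ to be almost $K$. Since $0\le s_{ij}\le1$, the two sums can be close only if the similarities are nearly $0$ or $1$. Hence the average score is small.

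\paragraph{$\bullet$ Step 2: From pivots to a solution.}
The score of a pivot is charged to the nodes around it, so there is no loss in $K$. The functions $f_p$ almost fill the bottom eigenspace of the graph Laplacian. No room is left for a second smooth function on their supports, so on average $f_p$ is nearly a multiple of an indicator. This gives Theorems~\ref{thm:round} and~\ref{thm:spectral}.

\paragraph{$\bullet$ Step 3: Removing the gap.}
In \eqref{eq:sdp}, a small ball of points $X_i$ has mass at most about one. Each heavy ball gives one cluster. If this yields fewer than $K$ clusters, the missing mass is either spread out or sits as an excess inside the heavy balls. In the first case a random partition supplies the missing clusters. In the second case we split some heavy balls. Finally, one Gaussian projection synchronizes all clusters, with a loss that does not depend on $d$.

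\section{Examples}\label{sec:examples}

\paragraph{The factor $1/\gamma_{K+1}$ is necessary.}
Let $d$ be even and $J=\mathrm{diag}(I_{d/2},-I_{d/2})$. Take two triangles with unit weights, one with $J$ on its edges and one with $-J$. Join them by an edge of weight $w\in[0,1]$ carrying $I_d$, and take $K$ disjoint copies of this graph.

Each triangle supports $d/2$ orthogonal constant vectors with Rayleigh quotient at most $w/6$, so $\bar\lambda\le w/6$. Comparison with the case $w=1$ gives $\gamma_{K+1}\gtrsim w$. On each triangle, $d/2$ of the coordinates change sign along every edge, and any three vectors satisfy $\sum_{i<j}\|y_i+y_j\|^2\ge\sum_i\|y_i\|^2$. Hence the numerator for $C_k$ in \eqref{eq:cost} is at least $|C_k|/2$. The degrees are at most $3$, so $\nu_K\ge1/6$.

For $w>0$ this gives $\nu_K\gtrsim\bar\lambda/\gamma_{K+1}$, with $\gamma_{K+1}\to0$ as $w\to0$. For $w=0$ we have $\bar\lambda=0$, so $\sigma_K$ cannot be replaced by $\bar\lambda$ in \eqref{eq:cheeger2}.

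\paragraph{The square root is necessary.}
If all $O_{ij}=I_d$, then $\sigma_K=(\gamma_1+\dots+\gamma_K)/K$. Indeed, the projection onto $K$ bottom eigenvectors of the graph Laplacian, chosen to include $(\sqrt{\pi_i})_i$, is feasible after tensoring with $I_d$. On the $n$-cycle with $K\ge2$, we get $\sigma_K\lesssim K^2/n^2$ and $\nu_K\ge K/n$. Also, the case $K=d=1$ contains Max-Cut. Under the Unique Games Conjecture, no polynomial-time algorithm improves on the square root in that case~\cite{kkmo}.

\paragraph{The logarithm is necessary.}
We use the noisy hypercube, as in~\cite{lot}. On $\{\pm1\}^K$, let the weights be the transition probabilities of the noise operator with correlation $\rho=1-1/\log K$, and let all $O_{ij}=I_d$. Then $\sigma_K\le1/\log K$. By hypercontractivity, a set of relative size $\beta$ has conductance at least $1-\beta^{(1-\rho)/2}$. At least half of the clusters of any solution have $\beta\le2/K$. For large $K$ this gives $\nu_K\ge1/6\gtrsim\sqrt{\sigma_K\log K}$.

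\section{Discussion and conclusion}\label{sec:conclusion}

We have shown that the spectral relaxation of the joint problem is accurate within a factor $O(1/\gamma_{K+1})$ on every input, and that a pivoting algorithm realizes this factor. A constraint on the diagonal blocks removes the need for a gap. In both results the dimension of the group costs nothing.

Our recovery bounds control an average error, so they do not replace the exact recovery theorem of~\cite{fkz} in its random model. The constants are large and we report no experiments. We have shown that the logarithm in \eqref{eq:cheeger2} is needed for the relaxation \eqref{eq:sdp}, but not that it is needed for every efficient algorithm. It would also be interesting to find dimension-free inequalities for the $\ell_1$ frustration of~\cite{lmp}.

\appendix

\section{Proof of the main theorems}\label{app:main}

\subsection{Important technical ingredients}

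\paragraph{$\bullet$ The modulus.}
The following inequality is stated in~\cite{ay} for operators on one space. It extends to rectangular matrices by padding with zeros.
\begin{theorem}[Araki--Yamagami~\cite{ay}]\label{thm:ay}
Matrices $B,B'$ of the same size satisfy $\big\||B|-|B'|\big\|\le\sqrt2\,\|B-B'\|$.
\end{theorem}

Write $\gamma=\gamma_{K+1}$ and suppose $\gamma>0$. Let $\Pi$ be the orthogonal projection in $\ell^2(\pi)$ onto the first $K$ eigenfunctions of $\cE$. Then
\begin{equation}\label{eq:poincare}
\|(I-\Pi)f\|_\pi^2\le\cE(f)/\gamma .
\end{equation}

\begin{lemma}\label{lem:gram}
Let $\Phi\in\R^{nd\times\ell}$ have orthonormal columns, and put $Y_i=|\Phi_i|/\sqrt{d\pi_i}$. Define an operator on $\ell^2(\pi)$ by $(Gf)(i)=\sum_j\pi_j\langle Y_i,Y_j\rangle f(j)$. Then $0\preceq G\preceq I$, $\tr G=\ell/d$, and
\[
\gamma\tr((I-\Pi)G)\le\cE(Y)\le\frac2d\tr(\Phi^\top\cL\Phi).
\]
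\end{lemma}

\paragraph{$\bullet$ Gaussian rounding.}
The next two lemmas are used only for Theorem~\ref{thm:sdp}.

\begin{lemma}\label{lem:polar}
Let $U,U'\in\R^{d\times N}$ have orthonormal rows, and let $Z\in\R^{N\times d}$ be standard Gaussian. Then
\[
\E\|\cP(UZ)-\cP(U'Z)\|^2\le112\sqrt d\,\|U-U'\| .
\]
\end{lemma}

\begin{lemma}\label{lem:race}
Let $X_1,\dots,X_n$ be unit vectors with nonnegative inner products, and let $\epsilon=1/30$. One can sample in polynomial time a partition of $[n]$ into cells, and for each cell $c$ a function $\xi_c:[n]\to[0,1]$ supported in $c$, such that for all $i,j$:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item with probability at least $1-1/200$, $\xi_c(i)=1$ for the cell $c$ containing $i$;
\item if $\|X_i-X_j\|>\epsilon$, then $i$ and $j$ share a cell with probability at most $1/(4000K)$;
\item $\E\sum_c(\xi_c(i)-\xi_c(j))^2\lesssim\log(2K)\,\|X_i-X_j\|^2$.
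\end{enumerate}
\end{lemma}

Lemmas~\ref{lem:gram}--\ref{lem:race} are proved in Appendix~\ref{app:lemmas}.

\subsection{Proof of Theorem~\ref{thm:round}}

We use the notation of Algorithm~\ref{alg:pivot}, write $\mu(S)=\sum_{i\in S}\mu_i$, and put
\[
\omega=\frac{\tr(\Phi^\top\cL\Phi)}{d\gamma}.
\]
We must show that $K\err(\hat V,\Phi)\lesssim\omega$. Each nonzero $X_i$ is positive semidefinite, has norm one and has rank at most $d$. Hence $0\le s_{ij}\le1$. Since $\Phi^\top\Phi=I$,
\begin{equation}\label{eq:iso}
\sum_i\mu_iX_i^2=\frac1dI_{Kd},\qquad\sum_i\mu_i=K .
\end{equation}
The function in Lemma~\ref{lem:gram} is $Y_i=\sqrt{\mu_i/\pi_i}\,X_i$, and $\cE(Y)\le2\omega\gamma$.

\begin{lemma}[Scores]\label{lem:scores}
For every $i$ we have $\sum_j\mu_js_{ij}^2\le(\tr X_i)^2/d\le1$, so both terms of $\delta_i$ are nonnegative. Moreover $\sum_i\mu_i\delta_i\le8\omega$.
\end{lemma}
\begin{proof}
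By Cauchy--Schwarz, $s_{ij}^2=\langle X_i^{1/2},X_i^{1/2}X_j\rangle^2\le\tr(X_i)\tr(X_iX_j^2)$. Summing with \eqref{eq:iso} gives the first inequality. The rank bound gives $\tr X_i\le\sqrt d$.

Let $P_i$ be the projection onto the range of $X_i$. Then
\[
s_{ij}=\langle X_iP_j,P_iX_j\rangle\le\tfrac12\|X_iP_j\|^2+\tfrac12\|X_jP_i\|^2 .
\]
By \eqref{eq:iso}, $\sum_i\mu_i\|X_iP_j\|^2=\tr(P_j)/d\le1$. Therefore
\begin{equation}\label{eq:first}
\sum_{i,j}\mu_i\mu_js_{ij}\le K .
\end{equation}
Lemma~\ref{lem:gram} gives $\tr(\Pi G)\ge K-2\omega$. Since $\tr((G-\Pi)^2)\ge0$,
\begin{equation}\label{eq:second}
\sum_{i,j}\mu_i\mu_js_{ij}^2=\tr(G^2)\ge2\tr(\Pi G)-K\ge K-4\omega .
\end{equation}
By \eqref{eq:first} and \eqref{eq:second}, $\sum_i\mu_i\delta_i\le K+K-2(K-4\omega)=8\omega$.
\end{proof}

Let $K'\le K$ be the number of pivots. For a pivot $p$, let $N_p=\{j:\|X_j-X_p\|<1/8\}$, which is the support of $f_p$. Distinct pivots have $s_{pp'}\le1/2$, that is, $\|X_p-X_{p'}\|\ge1$. So the sets $N_p$ are disjoint.

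\begin{lemma}[Pivots]\label{lem:pivots}
For each pivot $p$, the three numbers $\mu(N_p)$, $\|f_p\|_\pi^2$ and $\mu(\{j:s_{pj}>1/2\})$ differ from $1$ by at most $512\delta_p\le1/2$. Moreover $\sum_p\delta_p\le16\omega$ and $K-K'\lesssim\omega$.
\end{lemma}
\begin{proof}
Each of the three numbers has the form $\sum_j\mu_jh_j$, where $h_j\in[0,1]$ equals $1$ if $s_{pj}\ge1-1/512$ and equals $0$ if $s_{pj}\le1/2$. Such an $h_j$ satisfies $|h_j-s_{pj}^2|\le512\,s_{pj}(1-s_{pj})$. The first claim follows from the definition of $\delta_p$.

Let $p'$ be a pivot chosen before $p$. Suppose that $s_{pp'}\ge1/4$. Then every $j\in N_p$ has $s_{p'j}\in[1/8,5/8]$, so $\delta_{p'}\ge\frac7{64}\mu(N_p)>2^{-10}$, a contradiction. Hence $s_{pp'}<1/4$, and $s_{p'j}<3/8$ for all $j\in N_p$. Thus no node of $N_p$ was deleted before $p$ was chosen. Each $j\in N_p$ was either available at that time or never a candidate, and in both cases $\delta_j\ge\delta_p$. Therefore
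\[
\sum_p\delta_p\le2\sum_p\sum_{j\in N_p}\mu_j\delta_j\le16\omega .
\]
If $K'<K$, all candidates were deleted. The nodes that were never candidates have mass at most $2^{10}\cdot8\omega$. So $K\le2^{13}\omega+\sum_p(1+512\delta_p)\le K'+2^{14}\omega$.
\end{proof}

The set $S_p\subseteq N_p$ is nonempty, since otherwise $\min(f_p,t_p)=f_p$. Put
\[
\varepsilon_p=\delta_p+\|f_p-2t_p\one_{S_p}\|_\pi^2 .
\]
Since $\|f_p\|_\pi\ge1/\sqrt2$, the triangle inequality gives
\begin{equation}\label{eq:tp}
4t_p^2\vol(S_p)\ge1/5\qquad\text{whenever }\varepsilon_p\le1/16 .
\end{equation}

\begin{lemma}[Clusters]\label{lem:flat}
We have $\sum_p\cE(f_p)\lesssim\omega\gamma$ and $\sum_p\varepsilon_p\lesssim\omega$.
\end{lemma}
\begin{proof}
Note that $f_p(j)=\chi_p(j)\|Y_j\|$ and $\|Y_i\|\|Y_j\|\|X_i-X_j\|^2\le\|Y_i-Y_j\|^2$. If $\|Y_i\|\ge\|Y_j\|$, then
\[
|f_p(i)-f_p(j)|\le\|Y_i\|-\|Y_j\|+16\|Y_j\|\|X_i-X_j\|\le17\|Y_i-Y_j\| .
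\]
An edge meets at most two of the supports, so $\sum_p\cE(f_p)\lesssim\cE(Y)\le2\omega\gamma$.

Let $g_p=\min(f_p,t_p)-f_p/2$. It is orthogonal to $f_p$ by the choice of $t_p$. It also satisfies
\[
|g_p|\le f_p/2,\qquad\cE(g_p)\le\cE(f_p)/4,\qquad 2|g_p|=|f_p-2t_p\one_{S_p}| .
\]
The $2K'$ functions $f_p/\|f_p\|_\pi$ and $g_p$ are pairwise orthogonal and have norm at most one. Hence the squared norms of their images under $\Pi$ sum to at most $\tr\Pi=K$. By \eqref{eq:poincare},
\[
K'+\sum_p\|g_p\|_\pi^2\le K+\frac1\gamma\sum_p\big(2\cE(f_p)+\cE(g_p)\big).
\]
With Lemma~\ref{lem:pivots}, this gives $\sum_p\|g_p\|_\pi^2\lesssim\omega$, and the second claim follows.
\end{proof}

\begin{lemma}[Transforms]\label{lem:frames}
With the transforms of Step 4, $\|V^{(S_p)}-\Phi Q_p\|^2\lesssim d\,\varepsilon_p$ for every pivot $p$.
\end{lemma}
\begin{proof}
Both matrices have squared norm $d$, so we may assume $\varepsilon_p\le1/16$. Let $T=Q_pQ_p^\top/\sqrt d$, which has norm one. The range of $Q_p$ contains that of $X_p$. So Lemma~\ref{lem:scores} gives $\langle X_p,T\rangle=\tr(X_p)/\sqrt d\ge1-\delta_p$, that is, $\|X_p-T\|^2\le2\delta_p$. For $j\in N_p$ we have $\|X_j-X_p\|^2=2(1-s_{pj})\le4s_{pj}(1-s_{pj})$. Hence
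\begin{equation}\label{eq:variance}
\sum_{j\in N_p}\mu_j\|X_j-T\|^2\lesssim\delta_p .
\end{equation}
For $j\in S_p$,
\[
\langle\Theta_j,\Phi_jQ_p\rangle=\big\||\Phi_j|Q_p\big\|_*\ge\tr(Q_p^\top|\Phi_j|Q_p)=d\sqrt{\mu_j}\,\langle X_j,T\rangle\ge d\sqrt{\pi_j}\,f_p(j)\langle X_j,T\rangle .
\]
Since $\langle X_j,T\rangle=1-\frac12\|X_j-T\|^2$, it follows that
\[
\frac1d\langle V^{(S_p)},\Phi Q_p\rangle\ge\frac{\langle f_p,\one_{S_p}\rangle_\pi}{\sqrt{\vol(S_p)}}-\frac12\sum_{j\in S_p}\frac{\pi_jf_p(j)}{\sqrt{\vol(S_p)}}\|X_j-T\|^2 .
\]
The first term is the norm of the projection of $f_p$ onto the span of $\one_{S_p}$. Its square is at least $\|f_p\|_\pi^2-\varepsilon_p\ge1-513\varepsilon_p$, so the term itself is at least $1-513\varepsilon_p$. By \eqref{eq:tp}, $\vol(S_p)^{-1/2}\le5t_p\le5f_p(j)$ on $S_p$. As $\pi_jf_p(j)^2\le\mu_j$, the second term is $O(\delta_p)$ by \eqref{eq:variance}. So the inner product is at least $d(1-O(\varepsilon_p))$, which proves the lemma.
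\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Call $\|(I-\Phi\Phi^\top)V^{(C)}\|^2/d\in[0,1]$ the \emph{residual} of a cluster $C$. The residuals of the final clusters sum to $K\err(\hat V,\Phi)$. By Lemmas~\ref{lem:flat} and~\ref{lem:frames}, the residuals of the sets $S_p$ sum to $O(\omega)$. It remains to account for Step 5. Let $c_1>0$ be a small absolute constant.

Suppose that $\omega\ge c_1$. Step 5 changes or creates at most $1+2(K-K')\lesssim\omega$ clusters, so we are done.

Suppose that $\omega<c_1$. Then $K'=K$ and all $\varepsilon_p\le1/16$. Let $L$ be the set of remaining nodes, which we may assume nonempty, and let $v=\max_p\vol(S_p)$. Put $f=\sum_pf_p/(2t_p)$. By \eqref{eq:tp} and the disjointness of the supports,
\[
\|f-\one_{[n]\setminus L}\|_\pi^2\le5v\sum_p\varepsilon_p\lesssim v\omega,\qquad\cE(f)\le10v\sum_p\cE(f_p)\lesssim v\omega\gamma .
\]
Constant functions lie in the range of $\Pi$. So \eqref{eq:poincare} gives
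\begin{equation}\label{eq:left}
\|(I-\Pi)\one_L\|_\pi^2=\|(I-\Pi)\one_{[n]\setminus L}\|_\pi^2\lesssim v\omega .
\end{equation}
Write $b_S=\one_S/\sqrt{\vol(S)}$. By \eqref{eq:poincare} and \eqref{eq:tp}, $\|(I-\Pi)b_{S_p}\|_\pi^2\le10(\varepsilon_p+\cE(f_p)/\gamma)$. These numbers sum to $O(\omega)$, which is at most $1/2$. The functions $b_{S_p}$ and $b_L$ are $K+1$ orthonormal functions, and $\Pi$ has rank $K$. Hence $\|(I-\Pi)b_L\|_\pi^2\ge1/2$, and \eqref{eq:left} gives $\vol(L)\lesssim v\omega$.

Let $S$ be the set that receives $L$. Then
\[
\|V^{(S\cup L)}-V^{(S)}\|^2=2d\Big(1-\sqrt{v/(v+\vol(L))}\Big)\lesssim d\omega .
\]
So the residuals still sum to $O(\omega)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:spectral} and Corollary~\ref{cor:planted}}

\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
Theorem~\ref{thm:round} gives $\err(\hat V,\Phi)\lesssim\bar\lambda/\gamma$. Let $\varphi_1,\dots,\varphi_{nd}$ be an orthonormal eigenbasis of $\cL$ that begins with the columns of $\Phi$. For a solution $V$ put $h_j=\|V^\top\varphi_j\|^2\in[0,1]$. Then
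\[
Kd\cost(V)=\sum_j\lambda_jh_j,\qquad Kd\err(V,\Phi)=\sum_{j>Kd}h_j .
\]
Thus $\cost(\hat V)\le\bar\lambda+2\err(\hat V,\Phi)$. As $\gamma\le2$, this proves \eqref{eq:cheeger1}.

Next apply Lemma~\ref{lem:gram} to the first $\ell\ge Kd$ eigenvectors. Since $G\preceq I$, we have $\tr(\Pi G)\le K$, and so $\ell-Kd\le\frac2\gamma\sum_{j\le\ell}\lambda_j$. Maximizing over $\ell$ gives
\[
\sum_{j>Kd}(1-2\lambda_j/\gamma)_+\le2Kd\,\bar\lambda/\gamma .
\]
Now $h_j\le(1-2\lambda_j/\gamma)_++2\lambda_jh_j/\gamma$. Summing over $j>Kd$ yields $\err(V,\Phi)\le2(\bar\lambda+\cost(V))/\gamma$. Since $\bar\lambda\le\cost(V)$, the triangle inequality proves \eqref{eq:recovery}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:planted}]
Given a solution $V$, define a connection graph by $w_{ij}=\pi_i\pi_j/\vol(C_k)$ and $O_{ij}=\Theta_i\Theta_j^\top$ for $i,j\in C_k$, with no edges between clusters. It has degrees $\pi$, connection Laplacian $I-VV^\top$ and $\gamma_{K+1}=1$. For this graph, Theorem~\ref{thm:round} reads $\err(\hat V,\Phi)\lesssim\err(V,\Phi)$.

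For the second claim, let $\Delta=A-\alpha A^{\rm clean}$ and $D=\Psi\Psi^\top-\Phi\Phi^\top$. The choice of $\Phi$ gives $\langle A,D\rangle\le0$. The matrix $A^{\rm clean}$ has the same range as $\Psi$, and $A^{\rm clean}\succeq m\Psi\Psi^\top$. Since $D$ has rank at most $2Kd$,
\[
\alpha m\,Kd\err(\Phi,\Psi)\le\langle\alpha A^{\rm clean},D\rangle\le\|\Delta\|_{\rm op}\|D\|_*\le2Kd\,\|\Delta\|_{\rm op}\sqrt{\err(\Phi,\Psi)} .
\]
So $\err(\Phi,\Psi)\le4\|\Delta\|_{\rm op}^2/(\alpha m)^2$. The first claim and the triangle inequality finish the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sdp}}

We now use the notation of Algorithm~\ref{alg:sdp}. The $X_i$ have norm one and nonnegative inner products, and $\sum_i\mu_i=K$. Since $\sum_i\mu_iU_i^\top U_i=M\preceq I$, every matrix $B$ satisfies
\begin{equation}\label{eq:spread}
\sum_i\mu_i\langle X_i,B\rangle^2=\frac1d\sum_i\mu_i\langle U_i,U_iB\rangle^2\le\sum_i\mu_i\|U_iB\|^2\le\|B\|^2 .
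\end{equation}
Put $e_{ij}=w_{ij}\big((a_i-a_j)^2+a_ia_jr_{ij}^2\big)$, $e_i=\sum_je_{ij}$ and $e(S)=\sum_{i\in S}e_i$. Applying \eqref{eq:energy} to $M^{1/2}$ gives $\sum_{i<j}e_{ij}=K\sigma$. For a function $\chi$ on $[n]$ define
\[
\cQ(\chi)=\sum_{i<j}w_{ij}\min(a_i,a_j)^2(\chi(i)-\chi(j))^2+\sum_ie_i\chi(i)^2,\qquad\|\chi\|_\mu^2=\sum_i\mu_i\chi(i)^2 .
\]
For vector-valued functions we sum over coordinates. Writing $X_j=(O_{ij}U_j)^\top(O_{ij}U_j)/\sqrt d$ shows that $\|X_i-X_j\|\le2r_{ij}$. Hence
\begin{equation}\label{eq:edge}
w_{ij}\min(a_i,a_j)^2\|X_i-X_j\|^2\le4e_{ij}.
\end{equation}
In particular, if $\chi(i)$ is an $O(1)$-Lipschitz function of $X_i$ that has norm at most one and vanishes outside $S$, then
\begin{equation}\label{eq:lip}
\cQ(\chi)\lesssim e(S).
\end{equation}

\begin{lemma}[Localization]\label{lem:local}
One can find, in expected polynomial time, nonzero functions $\chi_1,\dots,\chi_K\ge0$ with disjoint supports such that
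\[
\sum_{k=1}^K\frac{\cQ(\chi_k)}{\|\chi_k\|_\mu^2}\lesssim K\sigma\log(2K).
\]
\end{lemma}
\begin{proof}
Call $\cQ(\chi)/\|\chi\|_\mu^2$ the \emph{quotient} of $\chi$. Let $\epsilon=1/30$ and $N(i,t)=\{j:\|X_j-X_i\|\le t\epsilon\}$. By \eqref{eq:spread} with $B=X_i$,
\begin{equation}\label{eq:ball}
\mu(N(i,9))\le(1-81\epsilon^2/2)^{-2}\le1.1 .
\end{equation}
Call $i$ \emph{heavy} if $\mu(N(i,1))>0.6$. Choose a maximal set $P$ of heavy nodes whose points $X_p$ are pairwise more than $2\epsilon$ apart. By \eqref{eq:ball}, these points are in fact more than $8\epsilon$ apart. So the sets $N(p,4)$ are disjoint, and the numbers $E_p=e(N(p,4))$ sum to at most $2K\sigma$. Every heavy node lies in some $N(p,2)$. Define
\[
\eta_{p,t}(j)=\min\{1,(t+1-\|X_j-X_p\|/\epsilon)_+\}.
\]
By \eqref{eq:lip}, $\eta_{p,1}$ has quotient $O(E_p)$. If $|P|\ge K$, any $K$ of these functions will do.

Otherwise let $J=K-|P|\ge1$. Put $W=[n]\setminus\bigcup_pN(p,3)$ and $\theta_p=(\mu(N(p,3))-1)_+\le0.1$. The total mass is $K$, so $\mu(W)+\sum_p\theta_p\ge J$. One of the following two cases therefore occurs.

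\emph{Case 1: $\sum_p\theta_p\ge0.1J$.} Fix $p$ with $\theta_p>0$, and let $\Omega\subseteq N(p,4)$ be the support of $\eta_{p,3}$. Let $\tau_1\le\tau_2\le\cdots$ be the eigenvalues of $\cQ$ on functions supported in $\Omega$, with $\mu$-orthonormal eigenfunctions $u_1,u_2,\dots$. Expand the matrix-valued function $H(j)=\eta_{p,3}(j)X_j$ as $\sum_lu_l(j)B_l$. By \eqref{eq:spread} and Cauchy--Schwarz, $\langle B_l,B\rangle\le\|B\|$ for all $B$, so $\|B_l\|\le1$. Also $\sum_l\|B_l\|^2=\|\eta_{p,3}\|_\mu^2\ge1+\theta_p$. Hence $|\Omega|\ge2$, and by \eqref{eq:lip},
\[
\tau_2\theta_p\le\sum_l\tau_l\|B_l\|^2=\cQ(H)\lesssim E_p .
\]

The off-diagonal coefficients of $\cQ$ are nonpositive, so we may take $u_1\ge0$. If $u_2$ changes sign, its positive and negative parts satisfy
\[
\cQ(u_2^\pm)=\tau_2\|u_2^\pm\|_\mu^2+\cQ(u_2^+,u_2^-)\le\tau_2\|u_2^\pm\|_\mu^2 .
\]
If it does not, then $u_1$ and $|u_2|$ have disjoint supports. Either way, $\Omega$ carries two disjointly supported nonnegative functions with quotient $O(E_p/\theta_p)$.

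The numbers $10\theta_p$ lie in $[0,1]$ and sum to at least $J$. So at least $J$ of them are positive, and the $J$ smallest ratios $E_p/\theta_p$ sum to at most $\sum_{p:\theta_p>0}10\theta_p\cdot E_p/\theta_p\le20K\sigma$. For these $J$ nodes, replace $\eta_{p,1}$ by the two functions above. This gives $K$ functions whose quotients sum to $O(K\sigma)$.

\emph{Case 2: $\mu(W)\ge0.9J$.} Let $\zeta=1-\max_p\eta_{p,2}$, with $\zeta=1$ if $P$ is empty. It equals $1$ on $W$ and vanishes on the supports of the $\eta_{p,1}$. Draw the partition of Lemma~\ref{lem:race}. Since $\sum_c\xi_c^2\le1$,
\[
\sum_c\big(\zeta(i)\xi_c(i)-\zeta(j)\xi_c(j)\big)^2\le2(\zeta(i)-\zeta(j))^2+2\sum_c(\xi_c(i)-\xi_c(j))^2 .
\]
Part (c) of that lemma and \eqref{eq:edge} give $\E\sum_c\cQ(\zeta\xi_c)\lesssim K\sigma\log(2K)$.

Call $i\in W$ \emph{good} if its cell $c$ has $\xi_c(i)=1$ and $\mu(c)\le0.65$. No node of $W$ is heavy, and part (b) gives $\E\,\mu(c\setminus N(i,1))\le1/4000$. By part (a) and Markov's inequality, $i$ is good with probability at least $0.99$. By Markov's inequality again, the following hold together with probability at least $1/2$:
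\[
\mu(\text{good nodes})\ge0.96\,\mu(W)\ge0.86J,\qquad\sum_c\cQ(\zeta\xi_c)\lesssim K\sigma\log(2K).
\]
We sample until they do.

Let each cell whose good nodes have mass at least $0.1$ form a group by itself. Merge the other cells greedily into groups with good mass in $[0.1,0.2)$, discarding good mass less than $0.1$. Every group has good mass in $[0.1,0.65]$, so there are at least $(0.86J-0.1)/0.65\ge J$ groups. For a group, let $\chi$ be the sum of $\zeta\xi_c$ over its cells. Then $\|\chi\|_\mu^2\ge0.1$, and $\cQ(\chi)\le2\sum_c\cQ(\zeta\xi_c)$ with the sum over the same cells. Any $J$ of these functions, together with the $\eta_{p,1}$, prove the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sdp}]
Fix $k$. Write $\chi=\chi_k$, $f_i=\chi(i)a_i$ and $S(u)=\{i:f_i^2>u\}$. Then $\int_0^\infty\vol(S(u))\,du=\|\chi\|_\mu^2$. The integral of the numerator of $\phi(S(u))$ is
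\begin{equation}\label{eq:sweep}
\sum_{i<j}w_{ij}|f_i^2-f_j^2|+\sum_{i<j}w_{ij}\min(f_i,f_j)^2r_{ij}.
\end{equation}
If $a_j\le a_i$, then $f_i-f_j=\chi(i)(a_i-a_j)+(\chi(i)-\chi(j))a_j$. Hence $\cE(f)\le2\cQ(\chi)$. Also $\min(f_i,f_j)^2\le(\chi(i)^2+\chi(j)^2)a_ia_j$, so $\sum_{i<j}w_{ij}\min(f_i,f_j)^2r_{ij}^2\le\cQ(\chi)$. Finally, $\sum_{i<j}w_{ij}(f_i+f_j)^2\le2\|\chi\|_\mu^2$. By Cauchy--Schwarz, \eqref{eq:sweep} is $O(\sqrt{\cQ(\chi)}\,\|\chi\|_\mu)$.

Thus $\phi(S_k)\lesssim\sqrt{\cQ(\chi_k)}/\|\chi_k\|_\mu$. Lemma~\ref{lem:local} and Cauchy--Schwarz give
\[
\sum_{k=1}^K\phi(S_k)\lesssim K\sqrt{\sigma\log(2K)} .
\]

Say that $S_K$ has the largest volume. The final clusters are $C_k=S_k$ for $k<K$ and their complement $C_K\supseteq S_K$. Since $\cut(C_K)\le\sum_{k<K}\cut(S_k)$, we have $\cut(C_K)/\vol(C_K)\le\sum_{k<K}\phi(S_k)$. The last constraint in \eqref{eq:sdp} gives $a_ia_j\ge1/\vol([n])$, so
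\[
\sum_{i<j}w_{ij}r_{ij}^2\le K\sigma\vol([n])\le K^2\sigma\vol(C_K).
\]
By Cauchy--Schwarz, $\sum_{i<j\in C_K}w_{ij}r_{ij}\le K\sqrt\sigma\,\vol(C_K)$. Therefore $\sum_k\phi(C_k)\lesssim K\sqrt{\sigma\log(2K)}$.

The clusters do not depend on $Z$. Lemma~\ref{lem:polar}, applied to $U_i$ and $O_{ij}U_j$, gives $\frac1d\E\|\Theta_i-O_{ij}\Theta_j\|^2\le112\,r_{ij}$. So the expectation of $\cost(\hat V)$ over $Z$ is at most $\frac{112}K\sum_k\phi(C_k)\lesssim\sqrt{\sigma\log(2K)}$.
\end{proof}

\section{Proof of the lemmas in Appendix~\ref{app:main}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:gram}}
We have $G=\mathcal T\mathcal T^*$, where $\mathcal T$ maps a matrix $B$ to the function $i\mapsto\langle Y_i,B\rangle$. The matrix $|\Phi_i|B$ has rank at most $d$, so
\[
\|\mathcal TB\|_\pi^2=\frac1d\sum_i\big(\tr(|\Phi_i|B)\big)^2\le\sum_i\big\||\Phi_i|B\big\|^2=\|B\|^2 .
\]
Hence $0\preceq G\preceq I$. Also $\tr G=\sum_i\pi_i\|Y_i\|^2=\ell/d$. The number $\tr((I-\Pi)G)$ is the sum of $\|(I-\Pi)y\|_\pi^2$ over the entries $y$ of the matrix-valued function $Y$. By \eqref{eq:poincare} it is at most $\cE(Y)/\gamma$.

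With $F_i=\Phi_i/\sqrt{\pi_i}$, Theorem~\ref{thm:ay} gives
\[
d\,\|Y_i-Y_j\|^2=\big\||F_i|-|O_{ij}F_j|\big\|^2\le2\|F_i-O_{ij}F_j\|^2 .
\]
Now sum over the edges and use \eqref{eq:energy}.\qed

\subsection{Proof of Lemma~\ref{lem:polar}}
We use two facts about standard Gaussian matrices.
\begin{enumerate}[label=(G\arabic*),itemsep=0pt]
\item The least singular value of a $d\times d$ matrix is at most $u$ with probability at most $2.35\,u\sqrt d$ \cite[Theorem 3.3]{sst}.
\item For $2\le j<d$, the pseudoinverse of a $d\times(d-j)$ matrix has expected squared Frobenius norm $(d-j)/(j-1)$ \cite[Proposition 10.1]{hmt}.
\end{enumerate}
Let $\Delta=U-U'$, $\kappa=\|\Delta\|^2$ and $y=\sqrt{\kappa d}$. We may assume $\kappa>0$. Since $\|\Delta\|\le2\sqrt d$, we have $\kappa\le2y$. The matrices $B=UZ$ and $B'=U'Z$ are standard Gaussian, hence almost surely invertible. Let $(s_a,u_a,v_a)$ and $(s_b',u_b',v_b')$ be their singular triples, and let $E=B-B'$.

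\emph{A deterministic bound.} This step refines the argument of~\cite{rcli}. Put $D_{ab}=\langle u_a,u_b'\rangle-\langle v_a,v_b'\rangle$. Expanding both sides shows that $\|\cP(B)-\cP(B')\|^2=\|D\|^2$. A direct computation gives
\[
(s_a+s_b')D_{ab}=\langle u_b',Ev_a\rangle-\langle u_a,Ev_b'\rangle .
\]
So each entry satisfies $|D_{ab}|\le|\langle u_b',Ev_a\rangle|/s_a$ or $|D_{ab}|\le|\langle u_a,Ev_b'\rangle|/s_b'$. As $D$ is a difference of two orthogonal matrices, its rows and columns have squared norm at most $4$. Sum the entries of the first kind by rows and the others by columns. This gives
\begin{equation}\label{eq:polar}
\|\cP(B)-\cP(B')\|^2\le4\sum_a\min\Big\{1,\frac{\|Ev_a\|^2}{s_a^2}\Big\}+4\sum_b\min\Big\{1,\frac{\|Ev_b'\|^2}{(s_b')^2}\Big\}.
\end{equation}

\emph{Taking expectations.} By symmetry it suffices to treat the first sum. Write $E=\Delta U^\top B+\Delta(I-U^\top U)Z$. The second term is centered and independent of $B$, so
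\[
\E\big[\|Ev_a\|^2\,\big|\,B\big]\le s_a^2\|\Delta U^\top u_a\|^2+\kappa .
\]
We have $\sum_a\|\Delta U^\top u_a\|^2\le\kappa$. By Jensen's inequality, the first sum in \eqref{eq:polar} therefore has expectation at most
\[
\kappa+\E\sum_a\min\{1,\kappa/s_a^2\}.
\]

Let $j=\lceil y\rceil+1$. By (G1), each term of the last sum has expectation at most $\int_0^1 2.35\,y\,t^{-1/2}\,dt\le5y$. So the $\min(j,d)$ smallest singular values contribute at most $(y+2)\min(1,5y)\le11y$. If $j<d$, the other singular values dominate those of the first $d-j$ columns of $B$, by interlacing. By (G2) they contribute at most $\kappa d/(j-1)\le y$.

Each sum in \eqref{eq:polar} thus has expectation at most $14y$, and the total is at most $112y$.\qed

\subsection{Proof of Lemma~\ref{lem:race}}
Let $m_N\asymp\sqrt{\log N}$ be the expected maximum of $N$ independent standard normal variables, and let $\beta=\epsilon^2/16$. Choose $N=(2K)^{O(1)}$ such that $m_N\ge1$ and $3e^{-\beta^2m_N^2/2}\le1/(4000K)$. Put $u=1/(400m_N)$.

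Draw independent standard Gaussian vectors $g_1,\dots,g_N$. A unit vector $x$ belongs to the cell $c$ that attains $\Gamma(x)=\max_c\langle g_c,x\rangle$. Define
\[
\xi_c(x)=\min\Big\{1,\ \frac1u\Big(\langle g_c,x\rangle-\max_{c'\ne c}\langle g_{c'},x\rangle\Big)_+\Big\},\qquad\xi_c(i)=\xi_c(X_i).
\]

(a) Let $\varrho$ and $F$ be the standard normal density and distribution function. The two largest of the values $\langle g_c,x\rangle$ differ by at least $u$ with probability
\[
N\int\varrho(t+u)F(t)^{N-1}\,dt=\E\,e^{-u\Gamma(x)-u^2/2}\ge e^{-um_N-u^2/2}\ge1-\frac1{200}.
\]

(b) If $\|X_i-X_j\|>\epsilon$, then $0<\|X_i+X_j\|\le2(1-2\beta)$. Let $x=(X_i+X_j)/\|X_i+X_j\|$. By Gaussian concentration, except with probability $3e^{-\beta^2m_N^2/2}$, we have
\[
\Gamma(X_i),\Gamma(X_j)>(1-\beta)m_N\quad\text{and}\quad\Gamma(x)<(1+\beta)m_N .
\]
If $i$ and $j$ share a cell, then $\Gamma(X_i)+\Gamma(X_j)\le\|X_i+X_j\|\,\Gamma(x)$. On the event above this would give $1-\beta<(1-2\beta)(1+\beta)$, which is false.

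(c) Let $x(t)$, $0\le t\le t_0$, be the shortest unit-speed arc of the sphere from $X_i$ to $X_j$. Then $t_0\le\frac\pi2\|X_i-X_j\|$. For fixed $t$, the values $\langle g_c,x(t)\rangle$ are almost surely distinct. Let $c_1$ and $c_2$ index the two largest. Only $\xi_{c_1}$ can have a nonzero derivative at $t$, and this derivative is at most $|\langle g_{c_1}-g_{c_2},\dot x(t)\rangle|/u$ in absolute value.

Since $\dot x(t)\perp x(t)$, the variables $\langle g_c,\dot x(t)\rangle$ are independent of $(c_1,c_2)$. Hence $\E\sum_c\big(\frac{d}{dt}\xi_c(x(t))\big)^2\le2/u^2$. Integrating and applying Cauchy--Schwarz gives
\[
\E\sum_c(\xi_c(i)-\xi_c(j))^2\le2t_0^2/u^2\lesssim\log(2K)\,\|X_i-X_j\|^2 .
\]
This completes the proof.\qed

\begin{thebibliography}{99}\small

\bibitem{ay} H.~Araki and S.~Yamagami. An inequality for Hilbert--Schmidt norm. \emph{Comm. Math. Phys.}, 81:89--96, 1981.

\bibitem{al} F.~M. Atay and S.~Liu. Cheeger constants, structural balance, and spectral clustering analysis for signed graphs. arXiv:1411.3530.

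\bibitem{smac} C.~Bajaj, T.~Gao, Z.~He, Q.~Huang, and Z.~Liang. SMAC: Simultaneous mapping and clustering using spectral decompositions. In \emph{ICML}, 2018.

\bibitem{bks} A.~S. Bandeira, C.~Kennedy, and A.~Singer. Approximating the little Grothendieck problem over the orthogonal and unitary groups. \emph{Math. Program.}, 160:433--475, 2016.

\bibitem{bss} A.~S. Bandeira, A.~Singer, and D.~A. Spielman. A Cheeger inequality for the graph connection Laplacian. \emph{SIAM J. Matrix Anal. Appl.}, 34:1611--1630, 2013. arXiv:1204.3873.

\bibitem{ccs} S.~Chen, X.~Cheng, and A.~M.-C. So. Non-convex joint community detection and group synchronization via generalized power method. arXiv:2112.14204.

\bibitem{dmy} A.~Damle, V.~Minden, and L.~Ying. Simple, direct and efficient multi-way spectral clustering. \emph{Inf. Inference}, 8:181--203, 2019.

\bibitem{fkzsdp} Y.~Fan, Y.~Khoo, and Z.~Zhao. Joint community detection and rotational synchronization via semidefinite programming. \emph{SIAM J. Math. Data Sci.}, 4:1052--1081, 2022.

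\bibitem{fkz} Y.~Fan, Y.~Khoo, and Z.~Zhao. A spectral method for joint community detection and orthogonal group synchronization. arXiv:2112.13199.

\bibitem{fz} Y.~Fan and Z.~Zhao. Information limits of joint community detection and finite group synchronization. arXiv:2412.16387.

\bibitem{gw} M.~X. Goemans and D.~P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. \emph{J. ACM}, 42:1115--1145, 1995.

\bibitem{gt} A.~Gupta and K.~Tangwongsan. Simpler analyses of local search algorithms for facility location. arXiv:0809.2554.

\bibitem{hmt} N.~Halko, P.-G. Martinsson, and J.~A. Tropp. Finding structure with randomness. \emph{SIAM Rev.}, 53:217--288, 2011.

\bibitem{kkmo} S.~Khot, G.~Kindler, E.~Mossel, and R.~O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? \emph{SIAM J. Comput.}, 37:319--357, 2007.

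\bibitem{kwok} T.~C. Kwok, L.~C. Lau, Y.~T. Lee, S.~Oveis Gharan, and L.~Trevisan. Improved Cheeger's inequality: Analysis of spectral partitioning algorithms through higher order spectral gap. In \emph{STOC}, 2013.

\bibitem{llpp} C.~Lange, S.~Liu, N.~Peyerimhoff, and O.~Post. Frustration index and Cheeger inequalities for discrete and continuous magnetic Laplacians. arXiv:1502.06299.

\bibitem{lot} J.~R. Lee, S.~Oveis Gharan, and L.~Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. \emph{J. ACM}, 61(6):37, 2014.

\bibitem{rcli} R.-C. Li. New perturbation bounds for the unitary polar factor. \emph{SIAM J. Matrix Anal. Appl.}, 16:327--332, 1995.

\bibitem{li} Y.~Li. A sharp higher-order Cheeger inequality. arXiv:2609.35369.

\bibitem{lmp} S.~Liu, F.~M\"unch, and N.~Peyerimhoff. Curvature and higher order Buser inequalities for the graph connection Laplacian. arXiv:1512.08134.

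\bibitem{lrtv} A.~Louis, P.~Raghavendra, P.~Tetali, and S.~Vempala. Many sparse cuts via higher eigenvalues. In \emph{STOC}, 2012.

\bibitem{psz} R.~Peng, H.~Sun, and L.~Zanetti. Partitioning well-clustered graphs: Spectral clustering works! \emph{SIAM J. Comput.}, 46:710--743, 2017.

\bibitem{sst} A.~Sankar, D.~A. Spielman, and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. \emph{SIAM J. Matrix Anal. Appl.}, 28:446--476, 2006.

\end{thebibliography}

\end{document}
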